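\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vep}{\varepsilon}
\newcommand{\UT}{\mathcal{U}_T}
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}

\title{\LARGE \bf A sharp criterion for the practical stabilization of perturbed integrator chains with unknown bounds and a vanishing control gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the chain of integrators $z_1^{(r)}=\varphi(t)+\gamma(t)u$, with exactly measured state, when the unknown gain $\gamma\ge0$ may vanish on longer and longer intervals. We assume that $|\varphi|\le D\gamma$ and $\int_t^{t+cT(t)}\gamma\ge\mu$ for large $t$, where $T$ is positive, continuous and nondecreasing and the constants $c,\mu,D>0$ are unknown. Let $\tau(t)=\int_0^t 1/T$. Practical stabilization is always possible for $r=1$. It is possible for $r=2$ if and only if $\tau(t)\to\infty$, and for $r\ge3$ if and only if $\tau(t)/\log t\to\infty$. Necessity holds for all deterministic causal controllers. Under the last condition, an explicit smooth time-varying feedback drives the state to zero with asymptotic amplitude at most $D$, which is optimal. Convergence is also obtained by a single dynamic controller that does not know $T$, without an amplitude bound. For constant windows and a merely bounded $\varphi$, this controller has the optimal order of accuracy.
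\end{abstract}

\section{Introduction}
A nonlinear single-input system of relative degree $r$ whose model is poorly known is commonly reduced to a chain of $r$ integrators driven by $\varphi+\gamma u$, where $\varphi$ collects the perturbations and $\gamma$ is the efficiency of the actuator. Higher order sliding mode controllers bring this chain to the origin in finite time when bounds $|\varphi|\le\bar\varphi$ and $0<\gamma_m\le\gamma\le\gamma_M$ are available \cite{Levant}. In applications these bounds are often not known, and the actuator may even be ineffective from time to time.

The first difficulty has led to many adaptive designs. Plestan et al.\ \cite{Plestan} raise or lower the gain according to whether a real sliding mode is detected. Chitour, Harmouche and Laghrouche \cite[Theorem 2]{CHL} proved, for every $r$, that a feedback independent of $\bar\varphi,\gamma_m,\gamma_M$ can eventually confine the state to a prescribed neighborhood of the origin. Laghrouche et al.\ \cite{LHCOF} replaced this neighborhood by a family of sets shrinking to the origin. Chitour et al.\ \cite{COLF} obtained a continuous control, dispensed with $\gamma_M$ and allowed $\varphi$ to grow at a known rate. Funnel control \cite{BIR} and deadzone-adapted disturbance suppression \cite{KK} pursue similar aims for other classes of systems. The results of \cite{CHL,LHCOF,COLF} all rely on $\gamma_m>0$, because their barrier gains must be able to act whenever the state approaches the barrier.

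The second difficulty belongs to the theory of persistently excited systems, in which $\int_t^{t+T}\gamma\ge\mu$ for two constants $T,\mu>0$. Chaillet et al.\ \cite{CCLS} for $r=2$, and Chitour and Sigalotti \cite{CS} for every $r$, stabilized the chain by linear feedback when $\varphi=0$, $0\le\gamma\le1$ and $T,\mu$ are known. It is also shown in \cite{CS} that, in the plane, constant linear feedbacks cannot give arbitrarily fast decay if $\mu/T$ is small. The persistence filters of Sukumar and Akella \cite{SA} handle singular gains that are available to the controller.

In this paper we remove the assumption $\gamma_m>0$ from the theorem of \cite{CHL}, and we determine how long the losses of control authority may last. The gain is not measured. It is only required to supply some excitation on windows of length $cT(t)$, with $c$ unknown, and the perturbation is dominated by an unknown multiple of the gain. Theorem~\ref{th:crit} gives a necessary and sufficient condition on $T$ for practical stabilization, and more generally for any prescribed decay of the state. The condition takes three different forms, for $r=1$, $r=2$ and $r\ge3$. Under the condition for $r\ge3$, Theorem~\ref{th:static} gives a smooth feedback that ensures convergence to the origin with the least possible worst-case asymptotic amplitude. Theorem~\ref{th:dyn} gives a dynamic controller that needs no knowledge of $T$ and also tolerates perturbations acting while $\gamma=0$. We are not aware of an earlier criterion of this kind.

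Section II contains the statements and their proofs. Examples are discussed in Section III, and Section IV concludes.

\section{Controllers for Chains with a Vanishing Gain}
Let $r\ge1$, let $e_1,\dots,e_r$ be the canonical basis of $\R^r$ and let $J_r$ be the nilpotent Jordan block, so that $J_rz=(z_2,\dots,z_r,0)^T$. We consider
\begin{equation}\label{sys}
\dot z=J_rz+\big(\varphi(t)+\gamma(t)u\big)e_r,\qquad t\ge0,
\end{equation}
where $\varphi$ and $\gamma\ge0$ are measurable and locally bounded. A \emph{window function} is a continuous nondecreasing map $T:\R_+\to(0,\infty)$, and we set
\[
\tau(t)=\int_0^t\frac{d\sigma}{T(\sigma)}.
\]
The symbol $o(\cdot)$ always refers to $t\to\infty$.

\begin{definition}\label{def:class}
The pair $(\varphi,\gamma)$ belongs to $\UT$ if there are $c,\mu,D,t_*>0$ such that
\begin{equation}\label{class}
\int_t^{t+cT(t)}\gamma\ge\mu\quad\text{for all }t\ge t_*,\qquad
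|\varphi(t)|\le D\gamma(t)\quad\text{for a.e. }t\ge t_*.
\end{equation}
We write $\bar d$ for the infimum of the numbers $D$ such that $|\varphi|\le D\gamma$ a.e.\ on some half-line.
\end{definition}

The second inequality in \eqref{class} says exactly that some bounded open-loop control can hold the state at the origin after $t_*$. The pairs considered in \cite{CHL} belong to $\UT$ for every $T$, with $\bar d\le\bar\varphi/\gamma_m$.

\begin{definition}\label{def:stab}
A \emph{causal controller} for a class of pairs assigns a locally integrable control on $\R_+$ to each initial state and each pair of the class. For a given initial state, two pairs that agree a.e.\ on $[0,t]$ must receive controls that agree a.e.\ on $[0,t]$.

Let $\omega:\R_+\to[1,\infty)$ be continuous and nondecreasing. System \eqref{sys} is \emph{$(T,\omega)$-stabilizable} if there is a causal controller for $\UT$ such that every trajectory satisfies $|z(t)|<e^{-\omega(t)}$ for all large $t$.
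\end{definition}

Practical stabilization corresponds to the constant functions $\omega=\log(1/\vep)$, with $\vep$ small. The definition allows unlimited memory and even the measurement of $\varphi$ and $\gamma$, which strengthens the negative results. The controllers that we construct measure only $z$.

\subsection{The criterion and the controllers}
Our main result is the following.

\begin{theorem}\label{th:crit}
Let $T$ be a window function and let $\omega$ be as in Definition~\ref{def:stab}.
\begin{itemize}
\item[(i)] If $r=1$, System \eqref{sys} is $(T,\omega)$-stabilizable.
\item[(ii)] If $r=2$, it is $(T,\omega)$-stabilizable if and only if $\omega=o(\tau)$.
\item[(iii)] If $r\ge3$, it is $(T,\omega)$-stabilizable if and only if
\begin{equation}\label{H}
\omega(t)+\log t=o(\tau(t)).
\end{equation}
\end{itemize}
In the stabilizable cases a continuous feedback $u=U(t,z)$ suffices. In the other cases every causal controller fails for some pair of $\UT$ with $\varphi=0$ and $\gamma(t)\in\{0,1\}$. If $r\ge3$ and $\log t$ is not $o(\tau(t))$, the failing trajectory can be chosen unbounded.
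\end{theorem}

Both of our controllers of arbitrary order use the linear form
\[
S(x)=\sum_{i=1}^r\binom{r-1}{i-1}x_i,
\]
which is the classical sliding variable of \cite{Slotine}. It is evaluated on a dilated state, as in \cite{CCLS,CS} and, for time-varying dilations, \cite{CUB}.

Given a smooth nondecreasing function $L:\R_+\to[3,\infty)$, set
\[
\theta(t)=\int_0^t\frac{d\sigma}{L(\sigma)},\qquad m=\sqrt{(1+\theta)\log L},
\]
and define the smooth feedback
\begin{equation}\label{static}
u=-s-\frac{\arsinh\big(e^{\theta(t)/2}s\big)}{m(t)},\qquad
s=S\big(z_1,L(t)z_2,\dots,L(t)^{r-1}z_r\big).
\end{equation}

\begin{theorem}\label{th:static}
Let $r\ge1$ and assume that $T=o(L)$ and $\log L=o(\theta)$. For every pair in $\UT$, every trajectory of \eqref{sys}, \eqref{static} is defined on $\R_+$ and satisfies
\begin{equation}\label{concl}
|z(t)|\le e^{-\theta(t)/3}\ \text{ for large }t,\qquad \limsup_{t\to\infty}|u(t)|\le\bar d .
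\end{equation}
If \eqref{H} holds, such a function $L$ exists and can be chosen with $\omega=o(\theta)$.
\end{theorem}

With $T\equiv1$, this gives the conclusion of \cite[Theorem 2]{CHL} for all neighborhoods at once, and for every persistently exciting gain with unknown parameters.

The second controller selects its own time scale. It uses an integer $N$ and a number $\Lambda>1$, which depend only on $r$ and are fixed in \eqref{NL} below. To cover the growing perturbations of \cite{COLF}, it also uses a known nondecreasing function $\psi:\R_+\to[1,\infty)$; for the classes $\UT$ one takes $\psi\equiv1$. Start from $t_1=0$ and $L_1=1$. On the $j$-th \emph{stage} $[t_j,t_{j+1})$, where $t_{j+1}=t_j+NL_j$, apply the linear feedback
\begin{equation}\label{dyn}
u=-4^j(1+L_j)\psi(t_{j+1})\,s,\qquad s=S\big(L_j^{-r}z_1,\dots,L_j^{-1}z_r\big).
\end{equation}
Divide $[t_j,t_{j+1}]$ into $N^2$ closed intervals of equal length. The stage is \emph{successful} if each of them contains a time at which $|s|\le2^{-j}$. Then set
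\begin{equation}\label{update}
L_{j+1}=\begin{cases}\max\big(L_j/2,\ 1/(j+1)\big)&\text{if the stage is successful},\\ \Lambda L_j&\text{otherwise}.\end{cases}
\end{equation}

\begin{theorem}\label{th:dyn}
Let $r\ge1$. There are $K,\beta>0$, depending only on $r$, with the following property. Suppose that, for some window function $T$ and some constants $\mu>0$ and $D,W\ge0$, all unknown to the controller, one has
\[
\int_t^{t+T(t)}\gamma\ge\mu\ \text{ for all large }t,\qquad |\varphi|\le D\psi\gamma+W\ \text{ for a.e.\ large }t.
\]
Then every trajectory of \eqref{sys}, \eqref{dyn}, \eqref{update} is defined on $\R_+$. Moreover, there is a constant $M$, depending on the trajectory and on the above data, such that for large $t$
\begin{equation}\label{dynbound}
|z_i(t)|\le K\,T(t)^{r+1-i}\big(W+Me^{-\beta\tau(t)}\big),\qquad 1\le i\le r.
\end{equation}
\end{theorem}

\begin{remark}
For a pair in $\UT$, Theorem~\ref{th:dyn} applies with $cT$ in place of $T$ and $W=0$. By Lemma~\ref{lem:scale}(a) below, the one controller \eqref{dyn}, \eqref{update} therefore achieves $(T,\omega)$-stabilization whenever \eqref{H} holds. For $r\ge3$, it succeeds in every case in which some controller designed for $T$ and $\omega$ does. If $\gamma\ge\gamma_m>0$ and $\varphi/\psi$ is bounded, every constant $T$ is allowed, and the state decays faster than any exponential.
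\end{remark}

\subsection{Preliminaries}
Multiplying $T$ by a positive constant changes neither $\UT$ nor the conditions in Theorems~\ref{th:crit} and \ref{th:static}. We therefore assume $T\ge1$ when proving these two theorems.

\begin{lemma}\label{lem:scale}
Let $T\ge1$ be a window function.
\begin{itemize}
\item[(a)] If $\log t=o(\tau)$, then $\log T=o(\tau)$.
\item[(b)] If $f\ge1$ is continuous and $f=o(\tau)$, there is a smooth nondecreasing $L\ge3T$ such that $T=o(L)$ and $f+\log(L/T)=o(\theta)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For $t'=t+T(t)$ one has $\tau(t')\le\tau(t)+1$ and $0\le\log T(t)\le\log t'=o(\tau(t'))$.

(b) The function $g(t)=\max\big(1,\inf_{\sigma\ge t}(\tau(\sigma)/f(\sigma))^{1/3}\big)$ is continuous, nondecreasing and unbounded, and $g^3\le\tau/f$ for large $t$. A continuous nondecreasing function on $\R_+$ is a uniform limit of smooth nondecreasing ones. Since $gT\ge1$, we can thus choose $L$ with $3gT\le L\le4gT$. Then $\theta\ge\tau/(4g)$ and $f+\log(L/T)\le f+\log(4g)\le3fg$. Hence $(f+\log(L/T))/\theta\le12/g$ for large $t$.
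\end{proof}

For $x\in\R^r$ write $\xi=(x_1,\dots,x_{r-1})$ and $s=S(x)$; the vector $\xi$ is absent if $r=1$. Along a solution of $x'=J_rx+ve_r$ one has $\xi'=A\xi+se_{r-1}$, where $A$ has characteristic polynomial $(\lambda+1)^{r-1}$. Choose an inner product on $\R^{r-1}$ with $\langle A\xi,\xi\rangle\le-\frac34\|\xi\|^2$, and define the norm $|x|_*=\|\xi\|+|s|$ on $\R^r$. There is $C\ge1$, depending only on $r$, such that a.e.\ along these solutions
\begin{equation}\label{basic}
\|\xi\|'\le-\tfrac34\|\xi\|+C|s|,\qquad |s'-v|\le C|x|_* .
\end{equation}
We take $C$ so large that every diagonal matrix with entries in $[0,r]$ has operator norm at most $C$, both for $\|\cdot\|$ and for $|\cdot|_*$.

\subsection{Proof of Theorem \ref{th:static}}
The last assertion follows from Lemma~\ref{lem:scale} with $f=\omega+\log T$. The feedback \eqref{static} is globally Lipschitz in $z$, locally uniformly in $t$, so trajectories are unique and defined on $\R_+$.

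Fix $D>\bar d$ and consider times large enough for \eqref{class} to hold. Since $\theta\to\infty$, we may use $\theta$ as time variable, and a prime denotes $d/d\theta$. Set $\ell=\log L$, so that $\ell'\ge0$. The function $m$ is nondecreasing and
\begin{equation}\label{orders}
\ell+\log(1+\theta)=o(m),\qquad m=o(\theta).
\end{equation}
The variables $x_i=L^{i-1}z_i$ satisfy
\[
x'=J_rx+\ell'\operatorname{diag}(0,\dots,r-1)x+L^r(\varphi+\gamma u)e_r .
\]
Define
\[
b=L^r\gamma,\qquad\delta=e^{-\theta/2}\sinh(Dm),\qquad y=\max(|s|-\delta,0).
\]
If $|s|>\delta$, the second term of \eqref{static} exceeds $D$ in absolute value, and hence $\operatorname{sgn}(s)L^r(\varphi+\gamma u)\le-b|s|$. Moreover, $\delta'\ge-\delta/2$, $|s|\le y+\delta$, and $y'=0$ a.e.\ on $\{y=0\}$. By \eqref{basic} and the choice of $C$, we get a.e.
\begin{align}
\|\xi\|'&\le-\tfrac34\|\xi\|+C(y+\delta)+C\ell'\|\xi\|,\label{xi}\\
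y'&\le C(1+\ell')(\|\xi\|+y+\delta)+\tfrac12\delta-by.\label{y}
\end{align}

The damping $b$ may vanish. In the spirit of the strict Lyapunov functions of \cite{MM}, we spread it over time by means of the weight
\[
P(\theta)=\int_\theta^\infty\exp\Big(-\int_\theta^\sigma b\Big)d\sigma ,
\]
which is used only in the analysis. The window $[t,t+cT(t)]$ has $\theta$-length at most $cT(t)/L(t)$, which tends to zero. On this window $\int b\,d\theta=\int L^{r-1}\gamma\,dt\ge\mu$. Thus, for every $h>0$, one has $\int_\theta^{\theta+h}b\ge\mu$ for all large $\theta$, and then $P(\theta)\le h/(1-e^{-\mu})$. Consequently $P\to0$. Note also that $P'=bP-1$.

Put $w=\frac1{8C}+(C+1)P$ and $V=\|\xi\|+wy$. For large $\theta$,
\[
\frac1{8C}\le w\le\frac1{4C},\qquad w'-bw\le-(C+1).
\]
Combining this with \eqref{xi} and \eqref{y} gives
\begin{align*}
V'&\le-\tfrac12\|\xi\|-\tfrac34y+\ell'\big((C+\tfrac14)\|\xi\|+\tfrac14y\big)+\big(C+\tfrac38+\tfrac14\ell'\big)\delta\\
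&\le\big(2C\ell'-\tfrac12\big)V+2C(1+\ell')\delta .
\end{align*}
Therefore $(e^{\theta/2}L^{-2C}V)'\le2C(1+\ell')e^{Dm}$. As $m$ is nondecreasing, integration yields, for some constant $M_0$,
\[
e^{\theta/2}V\le L^{2C}\big(M_0+2C(\theta+\ell)e^{Dm}\big).
\]
Since $|x|_*\le8CV+\delta$, it follows from \eqref{orders} that
\begin{equation}\label{key}
e^{\theta/2}|x|_*\le e^{(D+o(1))m}.
\end{equation}
We have $|z_i|\le|x_i|$ and $m=o(\theta)$, so \eqref{key} proves the first part of \eqref{concl} and shows that $s\to0$. Finally, $\arsinh p\le\log(1+2p)$ for $p\ge0$, and \eqref{key} gives
\[
|u|\le|s|+\frac1m\log\big(1+2e^{(D+o(1))m}\big)=D+o(1).
\]
Letting $D$ decrease to $\bar d$ ends the proof.\hfill$\square$

\subsection{Proof of Theorem \ref{th:crit}: sufficiency}
Theorem~\ref{th:static} settles the case $r\ge3$. For $r\le2$, fix a pair satisfying \eqref{class} and write $\varphi=\gamma d$ with $|d|\le D$ on $[t_*,\infty)$. In this subsection, $t_j$ is the first time $t\ge t_*$ at which $\int_{t_*}^{t}\gamma=j\mu/2$. Then $t_j\to\infty$ and
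\begin{equation}\label{gap}
t_{j+2}\le t_j+cT(t_j).
\end{equation}
Let $k\ge1$ be nondecreasing and let $\dot y=k\gamma(v-y)$. By variation of constants, for $t\ge t_j$,
\begin{equation}\label{avg}
y(t)=E\,y(t_j)+\int_{t_j}^tv\,d\nu,\qquad E=\exp\Big(-\int_{t_j}^tk\gamma\Big),
\end{equation}
where $\nu$ is a nonnegative measure of mass $1-E$, depending on $j$ and $t$. If $t\ge t_{j+1}$, then $E\le e^{-\mu k(t_j)/2}\le2/(\mu k(t_j))$.

\emph{The case $r=1$.} Take $u=-k(t)z$ with $k(t)=(1+t)\exp\omega\big(t+(1+t)T(t)\big)$. Formula \eqref{avg} with $v=d/k$ shows first that $z$ is bounded. It then shows that $|z|\le M/k(t_j)$ on $[t_{j+1},t_{j+2}]$, with $M$ independent of $j$. By \eqref{gap}, $k(t_j)\ge(1+t_j)e^{\omega}$ on this interval for large $j$. Hence $z=o(e^{-\omega})$.

\emph{The case $r=2$.} Assume that $\omega=o(\tau)$ and let $L$ be given by Lemma~\ref{lem:scale}(b) with $f=\omega$. Take
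\[
u=-k(t)\Big(z_2+\frac{z_1}{L(t)}\Big),\qquad k(t)=(1+t)L(t^+)e^{\theta(t^+)},\qquad t^+=t+L(t).
\]
Then \eqref{avg} holds for $y=z_2$ and $v=-z_1/L+d/k$. We use a first-crossing argument of Razumikhin type. Choose $J$ such that, for all $j\ge J$,
\[
cT(t_j)\le L(t_j)/100,\qquad 1+t_j\ge100(1+4/\mu).
\]
In particular, $t_{j+2}\le t_j^+$ and $\theta(t_{j+2})-\theta(t_j)\le1/100$. Choose $M\ge\max(D,|z_2(t_J)|)$ such that $|z_1|<R:=Me^{-\theta/2}$ on $[t_J,t_{J+2}]$. Let $\bar t\in(t_{J+2},\infty]$ be the first later time at which $|z_1|=R$, with $\bar t=\infty$ if there is none.

By \eqref{avg}, $|z_2|\le2M$ between $t_J$ and $\bar t$. For $j\ge J$ and $t\in[t_{j+1},t_{j+2}]$ with $t\le\bar t$, a second use of \eqref{avg} gives
\begin{equation}\label{z2}
\Big|z_2(t)+\int_{t_j}^t\frac{z_1}{L}\,d\nu\Big|\le\frac{(1+4/\mu)M}{k(t_j)}\le\frac{R(t)}{100L(t)}.
\end{equation}
For these $t$ we thus have $|z_2(t)|\le2R(t_j)/L(t_j)$. By \eqref{gap}, the oscillation of $z_1$ over these $t$ is at most $R(t_j)/50$.

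Suppose that $\bar t$ is finite, say $\bar t\in(t_{j+2},t_{j+3}]$ with $j\ge J$. By symmetry, assume that $z_1(\bar t)=R(\bar t)$. Since $R(t_j)\le2R(\bar t)$, the oscillation bounds for the indices $j$ and $j+1$ give $z_1\ge0.9R(\bar t)$ on $[t_{j+1},\bar t]$. Apply \eqref{z2} at $\bar t$ with the index $j+1$. As $E\le1/200$ and $L$ is nondecreasing,
\[
\dot z_1(\bar t)\le\Big(-0.9\cdot\frac{199}{200}+\frac1{100}\Big)\frac{R(\bar t)}{L(\bar t)}<-\frac{R(\bar t)}{2L(\bar t)}=\dot R(\bar t).
\]
This is impossible at a first crossing. Hence $|z_1|<R$ and $|z_2|\le4R$ after $t_{J+1}$. We conclude because $\omega=o(\theta)$.\hfill$\square$

\subsection{Proof of Theorem \ref{th:crit}: necessity}
To reduce $z_{r-1}$ quickly, a controller has to give $z_r$ a large value. If the actuator is switched off at that moment, $z_{r-1}$ overshoots. The next lemma organizes these interruptions so that enough excitation is still delivered. It may be compared with the bound on the rate of linear feedbacks in \cite{CS}.

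\begin{lemma}\label{lem:adv}
Let $r\ge2$, $T\ge1$, $\eta\in(0,1]$ and $x_0>0$, and fix a causal controller for $\UT$. There is $\gamma:\R_+\to\{0,1\}$ with
\begin{equation}\label{advwin}
\int_t^{t+13T(t)/\eta}\gamma\ge1\qquad\text{for all }t\ge0,
\end{equation}
such that the trajectory with $\varphi=0$ and $z(0)=x_0e_{r-1}$ has the following properties for every $t\ge0$:
\begin{itemize}
\item[(a)] there is $\sigma\ge t$ with $|z_{r-1}(\sigma)|\ge x_0e^{-1-\eta\tau(t)}$;
\item[(b)] if $r\ge3$, then $2\sup_{\R_+}|z_{r-2}|\ge x_0T(t)e^{-2-\eta\tau(t)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $x=z_{r-1}$, so that $\dot x=z_r$ is continuous. Let $a(t)=\int_0^t\gamma\le t$ be the accumulated active time, and put
\[
H(a)=\frac{T(\max(a-1,0))}{\eta}\ge1,\qquad\Theta(a)=\int_0^a\frac1H .
\]
Then $\Theta(t)\le\Theta(t+1)\le1+\eta\tau(t)$ for all $t\ge0$.

\emph{Construction.} We build active phases $[t_j,\sigma_j]$, where $\gamma=1$, separated by outages $(\sigma_j,t_{j+1})$, where $\gamma=0$, starting from $t_0=0$. An auxiliary variable $q\in(0,1]$ starts at $1$, obeys $\dot q=(1-q)/H(a)$ on active phases and satisfies $q(t_{j+1})=q(\sigma_j)/2$. On active phases set
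\[
h=qH(a),\qquad Q=x\,q\,e^{\Theta(a)},\qquad\text{so that}\qquad\dot Q=\frac{e^{\Theta(a)}}{H(a)}\,(x+h\dot x).
\]

Assume that $\gamma$ is defined up to $t_j$, with $x(t_j)\ne0$ and $x(t_j)\dot x(t_j)\ge0$. This holds for $j=0$. Extend $\gamma$ provisionally by $1$, which gives a pair of $\UT$. Let $\sigma_j>t_j$ be the first zero of $x+h\dot x$ after $t_j$ along the resulting trajectory. If there is none, the phase is infinite and the construction stops. Until $\sigma_j$, the derivative $\dot Q$ has the sign of $Q(t_j)$. Thus $|Q|$ does not decrease and $x$ keeps its sign.

If $\sigma_j$ is finite, put $h_j=h(\sigma_j)$ and insert an outage ending at $t_{j+1}=\sigma_j+3h_j$. By causality this does not change the trajectory up to $\sigma_j$. During the outage $\dot x$ is constant and equal to $-x(\sigma_j)/h_j$, whatever the control. Hence $x(t_{j+1})=-2x(\sigma_j)$, which has the sign of $\dot x(t_{j+1})$, and the induction continues. Moreover, $|Q(t_{j+1})|=|Q(\sigma_j)|$. We obtain
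\begin{equation}\label{Q}
|x|\ge q|x|\ge x_0e^{-\Theta(a)}\qquad\text{on every active phase}.
\end{equation}

The times $t_j$ cannot converge to a finite limit $t_\infty$. Otherwise $q(\sigma_j)\le h_j\to0$, and \eqref{Q} gives $|x(\sigma_j)|\to\infty$. But the extension of $\gamma$ by $1$ beyond $t_\infty$ defines a pair of $\UT$. Its trajectory is continuous on $[0,t_\infty]$ and, by causality, agrees with ours on $[0,t_\infty)$, a contradiction. So $\gamma$ is defined on $\R_+$.

\emph{Proof of \eqref{advwin}.} Fix $t$ and let $t'$ be the first time at which $a(t')=a(t)+1$, with $t'=\infty$ if there is none. Every outage that meets $[t,t')$ has $a(t)\le a(\sigma_j)<a(t)+1$, and hence $H(a(\sigma_j))\le T(t)/\eta$. From the beginning of the first of these outages until $t'$, the total increase of $q$ is at most $1$, because $\dot q\le1$ and the active time is at most $1$. Each outage lowers $q$ by $q(\sigma_j)/2$, and $q$ stays in $(0,1]$. Therefore $\sum q(\sigma_j)\le4$ over these outages, and their total length is at most $12T(t)/\eta$. Thus $t'\le t+1+12T(t)/\eta$, which gives \eqref{advwin}. In particular $(0,\gamma)\in\UT$ and $a(t)\to\infty$. By causality, the trajectory of this pair is the one just constructed.

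\emph{Proof of (a).} Let $\sigma$ be the first time at which $a(\sigma)=t$. Then $\sigma\ge t$, the time $\sigma$ belongs to an active phase, and \eqref{Q} applies.

\emph{Proof of (b).} Let $p=t+1$ and $I=[p,p+H(p)]$. For $a\in I$ one has $H(a)\ge T(t)$ and $\Theta(a)\le2+\eta\tau(t)$. If some outage has $a(\sigma_j)\in I$, then by \eqref{Q}
\[
|z_{r-2}(t_{j+1})-z_{r-2}(\sigma_j)|=\tfrac32h_j|x(\sigma_j)|\ge x_0T(t)e^{-2-\eta\tau(t)}.
\]
Otherwise $a$ runs through $I$ within a single active phase, in time $H(p)\ge T(t)$. Meanwhile $\dot z_{r-2}=x$ has a constant sign and satisfies \eqref{Q}, so $z_{r-2}$ again varies by at least $x_0T(t)e^{-2-\eta\tau(t)}$.
\end{proof}

We can now finish the proof of Theorem~\ref{th:crit}. Let $r\ge2$ and suppose that $\omega$ is not $o(\tau)$. There are $\eta\in(0,1]$ and arbitrarily large $t$ with $\omega(t)\ge\eta\tau(t)$. Apply Lemma~\ref{lem:adv} with $x_0=3$. For each such $t$, part (a) gives $\sigma\ge t$ with $|z(\sigma)|>e^{-\omega(t)}\ge e^{-\omega(\sigma)}$. Hence the controller fails.

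Let now $r\ge3$, and suppose that the trajectory of Lemma~\ref{lem:adv} is bounded for every $\eta\in(0,1]$. By (b), $T\le M_\eta e^{\eta\tau}$ for some constants $M_\eta$. Since $T$ is nondecreasing,
\[
t\le T(t)\tau(t)\le M_\eta\,\tau(t)\,e^{\eta\tau(t)}.
\]
Hence $\tau\to\infty$ and $\limsup\log t/\tau(t)\le\eta$ for every $\eta$. Consequently, if $\log t$ is not $o(\tau)$, one of these trajectories is unbounded.\hfill$\square$

\subsection{Proof of Theorem \ref{th:dyn}}
With $C$ as in \eqref{basic}, put $C_1=22C^22^r$ and choose the integer $N$ and the number $\Lambda$ so that
\begin{equation}\label{NL}
N\ge40C^2,\qquad C_1e^{-N/2}\le\tfrac14,\qquad\Lambda=4Ce^{2CN}.
\end{equation}
By induction $L_j\ge1/j$. Hence $t_j\to\infty$, trajectories are defined on $\R_+$, and $L_{j+1}/L_j\in[\frac12,1]$ after a successful stage.

Consider a stage that is late enough for the assumptions to hold and for which $2^j\ge D$. Set $x_i=L_j^{i-1-r}z_i$, $Y=|x|_*$ and $\delta=2^{-j}$, and use the time variable $\rho=(t-t_j)/L_j\in[0,N]$. Then $x'=J_rx+(\varphi+\gamma u)e_r$, and \eqref{basic}, \eqref{dyn} give
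\begin{equation}\label{sdyn}
|s|'\le CY+W-2^jL_j\gamma\qquad\text{a.e. on }\{|s|>\delta\}.
\end{equation}
The function $Z=\|\xi\|+\max(|s|,\delta)+W$ therefore satisfies $Z'\le2CZ$, whence
\begin{equation}\label{any}
Y(\rho)\le e^{2C\rho}\big(Y(0)+\delta+W\big).
\end{equation}

\emph{Step 1: a successful stage contracts.} Let $R(\rho)=e^{-\rho/2}Y(0)+\delta+W$ and $B=\max_{[0,N]}Y/R$. Note that $R(\sigma)\le e^{(\rho-\sigma)/2}R(\rho)$ for $\sigma\le\rho$. If $\rho\ge2/N$, the interval $[\rho-2/N,\rho]$ contains a point where $|s|\le\delta$, and \eqref{sdyn} gives
\[
|s(\rho)|\le\delta+\frac2N\big(CBe^{1/N}R(\rho)+W\big)\le\Big(1+\frac{4CB}N\Big)R(\rho).
\]
If $\rho\le2/N$, then \eqref{any} gives $|s(\rho)|\le e^{(4C+1)/N}R(\rho)\le2R(\rho)$. Thus $|s|\le(2+4CB/N)R$ on $[0,N]$. Integrating the first inequality of \eqref{basic}, we find $\|\xi\|\le R+4C(2+4CB/N)R$. It follows that
\[
B\le1+5C(2+4CB/N)\le11C+B/2 .
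\]
So $B\le22C$, and $Y(N)\le22C\big(e^{-N/2}Y(0)+\delta+W\big)$.

\emph{Step 2: every stage contracts after rescaling.} Let $Y_j$ be the value of $Y(0)$ in stage $j$. Passing from $L_j$ to $L_{j+1}$ multiplies $x_i$ by $(L_{j+1}/L_j)^{i-1-r}$. This multiplies the norm by at most $C2^r$ after a success, and by at most $C/\Lambda$ after a failure. Using Step 1 in the first case and \eqref{any} in the second, we get from \eqref{NL}
\[
Y_{j+1}\le\tfrac14Y_j+C_1(W+2^{-j}).
\]
By induction, $Y_j\le2C_1W+M_12^{-j}$ for some $M_1$. Hence, by \eqref{any}, there is $M_2$ such that throughout stage $j$
\begin{equation}\label{Ybound}
Y\le C_2W+M_22^{-j},\qquad C_2=e^{2CN}(2C_1+1).
\end{equation}

\emph{Step 3: the scale is not overestimated.} If stage $j$ fails, then $|s|>\delta$ on a subinterval $I=[t',t'+L_j/N]$ of $[t_j,t_{j+1}]$. Integrating \eqref{sdyn} over $I$ and using \eqref{Ybound}, we see that $2^j\int_I\gamma\,dt$ is bounded independently of $j$. For large $j$ this forces $\int_I\gamma\,dt<\mu$, so that $L_j/N<T(t')$ and $L_{j+1}\le\Lambda NT(t_{j+1})$. A success does not increase $L_j$. If there are only finitely many failures, then $L_j\to0$. In all cases,
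\[
L_j\le\Lambda N\,T(t_j)\qquad\text{for all large }j .
\]
Consequently $\tau(t_{j+1})-\tau(t_j)\le\Lambda N^2$ for large $j$. With $\beta=(\log2)/(\Lambda N^2)$, there is thus $M_3$ such that $2^{-j}\le M_3e^{-\beta\tau(t)}$ on stage $j$. Since $z_i=L_j^{r+1-i}x_i$, estimate \eqref{dynbound} follows from \eqref{Ybound}.\hfill$\square$

\subsection{Optimality of the asymptotic bounds on the control and on the state}
Neither the amplitude in \eqref{concl} nor the order of the term containing $W$ in \eqref{dynbound} can be lowered in general.

\begin{proposition}\label{prop:opt}
\begin{itemize}
\item[(a)] Let $D>0$ and $(D\gamma,\gamma)\in\UT$. If a control keeps $z$ bounded, its essential upper limit in absolute value is at least $D$.
\item[(b)] Let $h,W>0$ and $1\le i\le r$. Let $\gamma$ be $h$-periodic, equal to $0$ on $[0,h/2)$ and to $1$ on $[h/2,h)$. For every causal controller and every initial state there is $\varphi$ with $|\varphi|\le W$ and
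\[
\limsup_{t\to\infty}|z_i(t)|\ge\frac{W(h/2)^{r+1-i}}{(r+1-i)!}.
\]
\end{itemize}
\end{proposition}
\begin{proof}
(a) If $|u|\le D'<D$ a.e.\ on a half-line, then $\dot z_r\ge(D-D')\gamma$ there, while $\int^\infty\gamma=\infty$.

(b) We choose $\varphi$ successively on each outage, and set $\varphi=0$ elsewhere. At the end of an outage, the values of $z_i$ produced by $\varphi=W$ and by $\varphi=-W$ differ by twice the stated bound. One of them is therefore at least that bound in absolute value.
\end{proof}

\begin{remark}
When $W>0$, no controller that measures only $z$ can combine \eqref{dynbound} with a control that is always bounded. Indeed, if $u$ were bounded for the pair in Proposition~\ref{prop:opt}(b), the same trajectory would be a closed-loop trajectory for the gain $1$ and the bounded perturbation $\varphi+(\gamma-1)u$. By \eqref{dynbound} with $W=0$, it would then tend to zero.
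\end{remark}

\section{Examples}
\subsection{Growing outages}
Take $\omega$ constant in Theorem~\ref{th:crit}. The orders for which practical stabilization over $\UT$ is possible are the following.
\begin{center}
\begin{tabular}{lll}
$T(t)$ & growth of $\tau(t)$ & orders\\ \hline
$(1+t)^\alpha$, $0\le\alpha<1$ & $t^{1-\alpha}$ & all $r$\\
$1+t$ & $\log t$ & $r\le2$\\
$(2+t)\log(2+t)$ & $\log\log t$ & $r\le2$\\
$(1+t)^\alpha$, $\alpha>1$ & bounded & $r=1$
\end{tabular}
\end{center}
The negative statements concern controllers that must work for every value of $c$ in \eqref{class}. The whole first row is covered by a single feedback \eqref{static}: for $L(t)=(9+t)/\log(9+t)$ one has $\theta\sim\frac12\log^2t$, so Theorem~\ref{th:static} applies.

\subsection{A third order system}
The third order example of \cite{CHL} has the gain $3+2\operatorname{sgn}(\sin3t)$ and a perturbation bounded by $15$. Replace the gain by $\gamma=3+3\operatorname{sgn}(\sin3t)$, which vanishes half of the time.

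If $|\varphi|\le15\gamma$, the feedback \eqref{static} with $L(t)=\log(30+t)$ and $s=z_1+2Lz_2+L^2z_3$ gives $|z(t)|\le e^{-t/(4\log t)}$ for large $t$, and $\limsup|u|\le15$. If one only knows that $|\varphi|\le15$, Theorem~\ref{th:dyn} applies with every constant $T>\pi/3$ and gives $\limsup|z_i|\le15K(\pi/3)^{4-i}$. For the gain $\gamma=\sin^2t$ every constant $T>0$ is allowed, so the dynamic controller ensures $z\to0$ for every bounded $\varphi$.

\section{Conclusions}
When the perturbation is dominated by an unknown multiple of the control gain, practical stabilization of an integrator chain does not require a positive lower bound on that gain. What matters is the growth of the excitation windows, and we have found the exact condition on this growth for every order. Under the condition for $r\ge3$, convergence to the origin is achieved either by a smooth feedback with optimal asymptotic amplitude or by a controller that does not know the windows.

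All our estimates are asymptotic and assume exact measurement of the state. The amplitude bound is proved only when $\log t=o(\tau)$; we make no claim about the amplitude in the remaining stabilizable cases of orders one and two.

\end{document}
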